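# Limits on the one-step accuracy and capacity of modern Hopfield networks with arbitrary couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the accuracy with which $N$ Ising spins, with interactions of fixed order $n$ and no self-couplings, can retrieve random patterns in one synchronous update. Each spin of the initial state is flipped with a fixed probability $0<\delta<1/2$, and the couplings may be any function of the patterns. We prove that as $N\to\infty$, for every required overlap in $(0,1)$, no couplings exceed the capacity of the Hebb rule by more than the factor $1/[1-(1-2\delta)^{2(n-1)}]$. The same holds with randomly deleted interactions and Gaussian synaptic noise, and for two-valued couplings compared with the clipped Hebb rule. For fully connected networks with real, not necessarily symmetric couplings, we determine the minimal number of couplings per spin and per pattern to within one.

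## 1 Introduction

In the Hopfield model of associative memory [1], a list of patterns is written into the couplings of a spin system, whose dynamics then repairs corrupted copies of them. The usual prescription is the Hebb rule. With pairwise interactions it stores about $0.14N$ patterns if a few errors are tolerated [2], and of order $N/\ln N$ if none are [3].

The Hebb rule is far from the best way to make the patterns stable. Freely chosen couplings can stabilize $2N$ of them [4, 5], and their basins of attraction were studied in Ref. [6]. Wong and Sherrington [7] used the replica method to optimize the overlap after one update in a pairwise network. They found that the optimal couplings become Hebbian when the initial state is very noisy.

Networks with $n$-spin interactions, known as dense associative memories or modern Hopfield networks, store of order $N^{n-1}$ patterns [8, 9, 10]. Bhattacharjee and Martin [11] estimated their overlap after one update from a state with a fraction $\delta$ of flipped spins. Treating the local field as Gaussian, they found for $K$ Hebbian patterns

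$$
\mathrm E(m)\approx\operatorname{erf}\left((1-2\delta)^{n-1}\sqrt{\binom{N-1}{n-1}\Big/2K}\right).\tag{1}
$$

The capacity therefore carries the factor $(1-2\delta)^{2(n-1)}$, which is exponentially small in the order. They found further factors of $2/\pi$ for clipping the couplings and $p$ for retaining a fraction $p$ of them. Later steps of the Hebbian dynamics are treated in Ref. [12]. These calculations do not say whether the losses belong to the Hebb rule or to the network itself. Counting bounds for arbitrary couplings [4, 8] do not depend on $\delta$, and recent sharp results on optimal weights [13] concern linear memories.

Here we show that the losses belong to the network. We prove an upper bound on the one-step overlap that holds for all couplings at once. It differs from Eq. (1), and from its clipped, diluted and noisy versions, only in that $(1-2\delta)^{2(n-1)}$ is subtracted from the normalized variance of the field. For $n=4$ and $\delta=0.2$, for example, no learning rule gains as much as 5% in capacity over the Hebb rule.

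The closest earlier result is the replica calculation [7] for $n=2$. At higher order there is a new obstacle. The local field is an arbitrary polynomial, chosen after the patterns are known, and it need not be close to Gaussian: it could be a product of linear forms. Universality theorems such as that of Ref. [14] assume Gaussian behavior for every allowed weight vector, so they do not apply. We show that the non-Gaussian part of any field has too few parameters to carry information about the patterns.

Section 2 defines the networks, and Section 3 the measure of retrieval. Section 4 states the theorems and their consequences, Section 5 evaluates them, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Definition of the network with arbitrary couplings

The patterns $\xi^1,\dots,\xi^K\in\{\pm1\}^N$ are independent and uniform. Fix $n\ge2$ and $\alpha>0$, and put

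$$
d=n-1,\qquad M=N-1,\qquad D=\binom Md,\qquad K=\lfloor\alpha D\rfloor .
$$

Writing $\sigma_T=\prod_{j\in T}\sigma_j$, the local field of spin $i$ is

$$
f_i(\sigma)=\sum_{T\not\ni i,\ |T|\le d}J_{i,T}\,\sigma_T .
$$

This includes every Hamiltonian with interactions of order at most $n$, but we do not require the couplings to be symmetric. We call the couplings with $|T|=d$ *leading*, and write $\|f_i\|^2=\sum_TJ_{i,T}^2$.

We allow three imperfections.

1. **Dilution.** Each set of $n$ spins is retained independently with probability $p\in(0,1]$. A leading coupling $J_{i,T}$ must vanish unless $T\cup\{i\}$ is retained.
2. **Finite resolution.** The retained leading couplings of each spin take at most $q\in\{2,3,\dots,\infty\}$ distinct values. The values themselves may be chosen freely.
3. **Synaptic noise.** After learning, each coupling is multiplied by an independent $N(1,\tau^2)$ variable, where $\tau\ge0$.

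Couplings that obey the first two conditions are *admissible*. They may depend in any way on the patterns and on the retained sets. The noisy field has the law of $f_i(\sigma)+\tau\|f_i\|G$. Here and below, $G$ and $G'$ are standard normal variables independent of everything else. The ideal network has $p=1$, $q=\infty$, $\tau=0$.

## 3 Retrieval and capacity

We use the protocol of Ref. [11], with $0<\delta<1/2$ fixed.

1. Choose a stored pattern $\xi^\mu$ uniformly.
2. Form the *probe* $x_j=\xi_j^\mu s_j$, where the $s_j$ are independent signs with $\mathrm P(s_j=-1)=\delta$.
3. Replace every spin by the sign of its noisy field at $x$, with $\operatorname{sgn}0=0$.
4. Measure the overlap of the result with $\xi^\mu$.

For given patterns and couplings, the mean overlap is

$$
m(J)=\frac1{NK}\sum_{i,\mu}\xi_i^\mu\ \mathrm E_{s,G}\operatorname{sgn}\big(f_i(\xi^\mu s)+\tau\|f_i\|G\big).
$$

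Let $m_{\rm opt}$ be the supremum of $m(J)$ over admissible couplings. For a required overlap $m_0\in(0,1)$, the optimal capacity $\alpha_{\rm opt}$ is the supremum of those $\alpha$ for which $\liminf_N\mathrm E(m_{\rm opt})\ge m_0$. The capacity of a particular rule is defined in the same way.

## 4 Bounds on the retrieval accuracy and capacity

Put

$$
\rho=1-2\delta,\qquad r=\rho^{\,n-1},\qquad \kappa_q=1-\min_{|S|\le q}\mathrm E\min_{a\in S}(G-a)^2,\qquad\kappa_\infty=1 .
$$

Let $Q$ map a real number to a nearest point of a minimizing set $S$, with $Q(t)=t$ if $q=\infty$. This is the Lloyd–Max quantizer [15]. Each level is the conditional mean of its cell, so $\mathrm E\,Q(G)=0$ and $\mathrm E\,Q(G)^2=\mathrm E\,GQ(G)=\kappa_q$.

All limits are taken as $N\to\infty$ with $n,\delta,\alpha,p,q,\tau$ fixed.

**Theorem 1 (all couplings).**

$$
\limsup\mathrm E(m_{\rm opt})\le\operatorname{erf}\left(r\sqrt{\frac{p\,\kappa_q}{2\alpha\,(1+\tau^2-r^2)}}\right).
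$$

**Theorem 2 (two explicit rules).**

*(a) Give each retained leading coupling the symmetric value $J_{i,T}=Q\big(K^{-1/2}\sum_\mu\xi_i^\mu\xi_T^\mu\big)$, and set all other couplings to zero. Then*

$$
\lim\mathrm E(m)=\operatorname{erf}\left(r\sqrt{\frac{p\,\kappa_q}{2\alpha\,(1+\tau^2)}}\right).
$$

*(b) If $p=1$, $q=\infty$ and $\alpha<1$, there are couplings, not necessarily symmetric, with*

$$
\lim\mathrm E(m)=\operatorname{erf}\left(r\sqrt{\frac{1-\alpha}{2\alpha\,(1+\tau^2-r^2)}}\right).
$$

Theorem 1 is the main result. For $q=2$ and $q=\infty$, Theorem 2(a) is the estimate of Ref. [11], which we prove so that the comparison is rigorous. Theorem 2(b) uses a version of the classical projection rule [16].

The proof of Theorem 1 splits an arbitrary field as $f=h+g$. The part $h$ is homogeneous of degree $d$ and nearly uncorrelated with all products of polynomials of lower degree. The part $g$ can be described with $o(K)$ bits. Around most stored patterns, and simultaneously for all $f$, we show that in law

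$$
f(x)\approx r\,h(\xi^\mu)+\sqrt{1-r^2}\,\|h\|\,G+g(x).
$$

A learning rule thus controls one number per pattern, $h(\xi^\mu)$, and cannot remove the Gaussian term that comes with it. A contraction inequality then bounds the overlap by the error function of the best *average* signal. Maximizing that average is a linear problem, which the quantized Hebb rule solves.

### 4.1 Noise-free interactions

Write $z=\operatorname{erf}^{-1}(m_0)$. The quantity $1/\alpha\approx D/K$ counts leading couplings per spin and per pattern. For the ideal network, Theorems 1 and 2(b) give

$$
2z^2\left(\frac1{r^2}-1\right)\ \le\ \frac1{\alpha_{\rm opt}}\ \le\ 2z^2\left(\frac1{r^2}-1\right)+1 .\tag{2}
$$

The minimal cost is thus known to within one coupling for every $n$, $\delta$ and $m_0$. The Hebb rule needs $2z^2/r^2$. Optimization saves at most $2z^2$ couplings per spin and pattern, while the total cost grows exponentially with $n$.

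### 4.2 Noisy and diluted interactions

By Theorem 2(a), the Hebbian capacity is $\alpha_{\rm H}=p\kappa_qr^2/[2z^2(1+\tau^2)]$. Theorem 1 gives

$$
1\le\frac{\alpha_{\rm opt}}{\alpha_{\rm H}}\le\frac{1+\tau^2}{1+\tau^2-r^2}\le\frac1{1-(1-2\delta)^{2(n-1)}} .\tag{3}
$$

This also holds when the optimization is restricted to Hamiltonians, because the Hebbian couplings are symmetric. For $p=1$ and $q=\infty$ without the symmetry constraint, Theorem 2(b) shows that the middle bound is attained as $m_0\to1$.

The factor $p$ cannot be avoided, although the learning rule knows which interactions are missing. Additive Gaussian noise whose variance is $\tau^2$ times the mean square coupling gives the same law for the field, and hence the same results.

### 4.3 Clipped couplings

For $q=2$, the quantizer is a multiple of the sign function and $\kappa_2=2/\pi$. Equation (3) then says that the clipped Hebb rule is optimal among all two-valued couplings, up to the factor $1/(1-r^2)$. As $r\to0$, the ratio of the best two-valued capacity to the best real-valued capacity tends to $2/\pi$. For three and four levels the ratios tend to $\kappa_3\approx0.81$ and $\kappa_4\approx0.88$.

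## 5 Numerical values

The table gives the cost $1/\alpha$ for $m_0=0.99$, $p=1$ and $\tau=0$. The entries are evaluated from the limiting formulas and are not simulations.

| $n$ | $\delta$ | Lower bound, real | Projection rule | Hebb rule | Lower bound, two-valued | Clipped Hebb rule |
|---|---|---|---|---|---|---|
| 3 | 0.1 | 9.6 | 10.6 | 16.2 | 15.0 | 25.4 |
| 4 | 0.1 | 18.7 | 19.7 | 25.3 | 29.3 | 39.8 |
| 3 | 0.2 | 44.6 | 45.6 | 51.2 | 70.0 | 80.4 |
| 4 | 0.2 | 135.6 | 136.6 | 142.2 | 213.0 | 223.4 |
| 6 | 0.2 | 1090.7 | 1091.7 | 1097.3 | 1713.2 | 1723.6 |

## 6 Discussion, applications and outlook

Iterative training greatly increases the number of stable patterns. Our results show that it adds little to the number that can be retrieved in one update, once $(1-2\delta)^{2(n-1)}$ is small. In that regime a device with one-bit couplings loses almost nothing by storing the signs of the Hebbian sums. Setting $m_0=1-2\delta$ also gives a load above which no couplings move the probe closer to its pattern, on average, in the first step.

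The order $n$ is fixed throughout, and we give no rate of convergence in $N$. The optimum is bracketed by Eqs. (2) and (3) rather than computed exactly. We do not know whether symmetric couplings attain the middle bound in Eq. (3) as $m_0\to1$. We make no claim about several updates, hidden neurons or self-couplings.

## Appendix A: The local field near a stored pattern

It suffices to treat one spin $i$. Put $y_\mu=\xi_i^\mu$, and from now on let $\xi^\mu\in\{\pm1\}^M$ denote the remaining components. The signs $y_\mu$ are independent of these.

A *polynomial* is a multilinear polynomial $f=\sum_Tf_Tx_T$ of degree at most $d$ in $M$ variables. Its *leading part* is its homogeneous part of degree $d$. We write $\langle f,g\rangle=\sum_Tf_Tg_T$, and $\partial_j$ for the derivative in $x_j$. A bar denotes the average over $\mu$, and $\operatorname{dist}$ is the largest difference between two distribution functions. Constants $C$ depend only on the fixed parameters of the model.

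We use two standard inequalities repeatedly.

- **Contraction** [19]. If the $y_\mu$ are independent fair signs, the $\varphi_\mu$ are $\ell$-Lipschitz and $\mathcal T\subset\mathbb R^K$ is bounded, then
$$\mathrm E\sup_{t\in\mathcal T}\sum_\mu y_\mu\varphi_\mu(t_\mu)\le\ell\ \mathrm E\sup_{t\in\mathcal T}\sum_\mu y_\mu t_\mu.$$
- **Hypercontractivity** [20]. Under the uniform measure, $\mathrm Ef^4\le9^d\|f\|^4$. By Minkowski's inequality, a sum $V$ of squares of polynomials has $\mathrm EV^2\le9^d(\mathrm EV)^2$. The Paley–Zygmund inequality then gives $\mathrm P(V\ge\mathrm EV/2)\ge9^{-d}/4$.

### A.1 Decomposition of the field

Let $h$ be homogeneous of degree $d$. For $1\le k<d$, its $k$-th *flattening* is the matrix $(h_{A\sqcup B})_{|A|=k,\,|B|=d-k}$, with entry zero when $A$ and $B$ intersect. Call $h$ *$\gamma$-regular* if all its coefficients have absolute value at most $\gamma$ and all its flattenings have operator norm at most $\gamma$.

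The following is a weak regularity lemma in the style of Frieze and Kannan [17]. De and Servedio [18] use a related decomposition to obtain central limit theorems for Gaussian polynomials.

**Lemma 1.** *For each $\gamma\in(0,1)$ there is a class $\mathcal G$ of polynomials with the following properties.*

*(i) For each fixed $\zeta>0$, $\mathcal G$ has a $\zeta$-net of size $e^{o(K)}$.*

*(ii) Every homogeneous $F$ of degree $d$ has an associated homogeneous $h_F$, involving only the variables of $F$, for which the following holds. If $\|f\|=1$ and $f$ has leading part $cF$ with $c>0$, then $h=ch_F$ is $\gamma$-regular, $g=f-h\in\mathcal G$, and $\langle h,g\rangle=0$.*

*Proof.* An *atom* is either a monomial of degree $d$ or a polynomial $\sum_{A\cap B=\emptyset}a_Ab_Bx_{A\cup B}$. Here $a$ and $b$ are unit vectors indexed by sets of sizes $k$ and $d-k$, with $1\le k<d$. Atoms have norm at most $2^{d/2}$, and $h$ is $\gamma$-regular exactly when $|\langle h,w\rangle|\le\gamma$ for every atom $w$.

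The case $F=0$ is trivial, so let $\|F\|=1$, which forces $c\le1$. We select atoms in the variables of $F$ one at a time. Let $h_F$ be the component of $F$ orthogonal to the atoms selected so far. If an atom $w$ has $|\langle h_F,w\rangle|>\gamma$, select it. This lowers $\|h_F\|^2$ by at least $2^{-d}\gamma^2$, so the process stops within $2^d/\gamma^2$ steps.

Each selected atom is at distance greater than $\gamma$ from the span of its predecessors. Their Gram determinant is therefore bounded below. Hence $F-h_F$ is a combination of at most $L'$ atoms with coefficients at most $L'$ in absolute value, where $L'$ depends only on $d$ and $\gamma$.

Let $\mathcal G$ consist of the polynomials of norm at most one whose leading part is such a combination. This gives (ii). Discretizing the vectors $a,b$, the coefficients and the lower-degree part gives a net whose logarithmic size is $O(M^{d-1}+\ln M)=o(K)$. ∎

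### A.2 Gaussian fluctuations of the regular part

**Lemma 2.** *Let the pairs $(x_j,x_j')$ be independent pairs of fair signs with correlation $c\in[0,1]$. Let $h$ be $\gamma$-regular and let $W$ be any polynomial. Then*

$$\Gamma=\sum_j\partial_jh(x')\,\partial_jW(x)$$

*has mean $d\,c^{d-1}\langle h,W\rangle$ and variance at most $C\gamma^2\|W\|^2$.*

*Proof.* Put $\chi_E=\prod_{j\in E}(x_jx_j'-c)$. Expand $\Gamma$ in the functions $\chi_Ex_A'x_B$, with $E,A,B$ disjoint. The coefficient of such a function is

$$
k\,c^{k-1}\sum_{|I|=k}h_{I\sqcup E\sqcup A}\,W_{I\sqcup E\sqcup B},\qquad k=d-|E|-|A|\ge1 .
$$

If $k=d$, then $E,A,B$ are all empty, and this term is the stated mean.

For fixed $k<d$, $E$ and $B$, the bound on the $k$-th flattening gives

$$
\sum_A\Big(\sum_Ih_{I\sqcup E\sqcup A}W_{I\sqcup E\sqcup B}\Big)^2\le\gamma^2\sum_IW_{I\sqcup E\sqcup B}^2 .
$$

The squares of the remaining coefficients therefore sum to at most $d^23^d\gamma^2\|W\|^2$.

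Each function $\chi_Ex_A'x_B$ has $L^2$ norm at most one. Two of them are orthogonal unless they share both $E$ and $A\cup B$. Each is thus correlated with at most $4^d$ others, and the variance bound follows. ∎

The polynomials of interest depend on the patterns, so we need estimates that hold uniformly. Let $\mathcal Q$ be the convex hull of the products $u_1u_2$, where $u_1$ and $u_2$ have degree less than $d$ and norm at most one.

**Lemma 3.** *(i) $\mathrm E\sup_{\|f\|\le1}\overline{|f(\xi^\mu)|}\le C$.*

*(ii) For every 1-Lipschitz $\varphi$, with $\xi$ uniform,*

$$
\mathrm E\sup_{u\in\mathcal Q}\Big[\overline{\varphi(u(\xi^\mu))}-\mathrm E\varphi(u(\xi))\Big]\to0 .
$$

*Proof.* Let $\epsilon_\mu$ be independent fair signs. Symmetrization and contraction bound the expectation in (i) by

$$
1+2\,\mathrm E\sup_{\|f\|\le1}\overline{\epsilon_\mu f(\xi^\mu)}\le1+2\Big(K^{-1}\sum_{k\le d}\binom Mk\Big)^{1/2}\le C .
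$$

For (ii), let $\phi_\mu=(\xi_T^\mu)_{|T|<d}$, a vector of dimension $D'=O(M^{d-1})$. The same two steps give the bound $2\,\mathrm E\|\overline{\epsilon_\mu\phi_\mu\phi_\mu^{\mathsf T}}\|_{\rm op}$. The summands are independent and centered, with norm $D'$ and second moment $D'$ times the identity. The matrix Bernstein inequality [21] bounds the expectation by $C(\sqrt\beta+\beta)$, where $\beta=D'\ln(2D')/K\to0$. ∎

**Lemma 4.** *Fix $\gamma\in(0,1)$. With probability tending to one, the following holds simultaneously for all $\gamma$-regular $h\ne0$ and all $g$ with $\langle h,g\rangle=0$ and $\|h\|^2+\|g\|^2\le1$. If $x$ is a probe of $\xi^\mu$, then*

$$
\overline{\operatorname{dist}\Big(h(x)+g(x),\ \ r\,h(\xi^\mu)+\sqrt{1-r^2}\,\|h\|G'+g(x)\Big)}\le\frac{C\gamma^{1/8}}{\|h\|}.
$$

*Moreover, if $x$ is uniform and $h$ is $\gamma$-regular with $\|h\|=1$, then $\operatorname{dist}(h(x),G)\le C\gamma^{1/8}$.*

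*Proof.* The first step is a form of the discrete Malliavin–Stein argument [22].

*Step 1: one pattern.* Fix $\xi$ and let $x$ be its probe. Form $x^t$ by keeping each coordinate of $x$ with probability $t$ and resampling it from the probe law otherwise. Let $\partial_j$ denote half the difference between the values at $x_j=1$ and $x_j=-1$. For any function $\Theta$,

$$
\operatorname{Cov}(h,\Theta)=(1-\rho^2)\int_0^1\sum_j\mathrm E\,\partial_jh(x^t)\,\partial_j\Theta(x)\,dt .\tag{4}
$$

To check this, expand both functions in products of the orthonormal variables $(x_j-\rho\xi_j)/\sqrt{1-\rho^2}$, and use $\int_0^1kt^{k-1}dt=1$.

The variable $X=h(x)-rh(\xi)$ is centered. For $u\in[0,1]$ and real $\omega$, put

$$
W=uh+g,\qquad w_j=\partial_jW(x),\qquad\Theta=e^{\mathrm i\omega(uX+g(x))},\qquad\phi(u)=\mathrm E\,\Theta .
$$

Then $\phi'(u)=\mathrm i\omega\operatorname{Cov}(h,\Theta)$ and $\partial_j\Theta=\mathrm i\,\Theta\,e^{-\mathrm i\omega x_jw_j}\sin(\omega w_j)$. Consequently

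$$
|\partial_j\Theta-\mathrm i\omega w_j\Theta|\le2(|\omega|+\omega^2)\min(|w_j|,w_j^2).
$$

Let $c_t=\rho^2+t(1-\rho^2)$, so that $(1-\rho^2)\int_0^1d\,c_t^{d-1}\,dt=1-r^2$. Put $\Gamma_t=\sum_j\partial_jh(x^t)w_j$ and $\nu=(1-r^2)\|h\|^2$. Equation (4) gives

$$
\int_0^1|\phi'(u)+\omega^2\nu u\,\phi(u)|\,du\le C(\omega^2+|\omega|^3)\,\mathcal E(\xi),
$$

where

$$
\mathcal E(\xi)=\int_0^1\!\!\int_0^1\mathrm E\Big[\big|\Gamma_t-d\,c_t^{d-1}u\|h\|^2\big|+\sum_j|\partial_jh(x^t)|\min(|w_j|,w_j^2)\Big]dt\,du .
$$

Integrating the derivative of $e^{\omega^2\nu u^2/2}\phi(u)$ yields

$$
|\phi(1)-e^{-\omega^2\nu/2}\phi(0)|\le C(\omega^2+|\omega|^3)\,\mathcal E(\xi).\tag{5}
$$

Up to the common shift $rh(\xi)$, the two terms on the left are the characteristic functions of the two variables in the lemma.

*Step 2: the average over patterns.* Write $x=\xi s$ and $x^t=\xi s'$. The law of $(s,s')$ does not depend on $\xi$. Regularity gives $\|\partial_jh\|^2\le\gamma^2$. Omit indices with $\partial_jh=0$, and put

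$$
u_j=\frac{\partial_jh(x^t)^2}{\|\partial_jh\|^2},\qquad B=\sum_j\|\partial_jh\|^2\,(u_j-1/\gamma)_+ .
$$

Then $|\partial_jh(x^t)|\le\sqrt\gamma+\|\partial_jh\|(u_j-1/\gamma)_+^{1/2}$, and so

$$
\sum_j|\partial_jh(x^t)|\min(|w_j|,w_j^2)\le\sqrt\gamma\sum_jw_j^2+\Big(B\sum_jw_j^2\Big)^{1/2}.
$$

For fixed $s,s',t,u$, regard these quantities as functions of $\xi$. Each $u_j$ lies in $\mathcal Q$, and $\sum_jw_j^2$ lies in $d\mathcal Q$. The function $\Gamma_t-d\,c_t^{d-1}u\|h\|^2$ lies in $2d\mathcal Q$.

Apply Lemma 3(ii) to $|\cdot|$ and to $(\cdot-1/\gamma)_+$. Both suprema are nonnegative, so both are at most $\gamma$ with probability tending to one. On this event, the pattern averages of $|\Gamma_t-d\,c_t^{d-1}u\|h\|^2|$, of $\sum_jw_j^2$ and of $B$ exceed their means over uniform $\xi$ by at most $C\gamma$.

Now average over $(s,s')$. For uniform $\xi$, the pair $(x,x^t)$ is as in Lemma 2 with $c=c_t$, so the first mean is at most $C\gamma$. The second is at most $d$. The third is at most $d\,9^d\gamma$, by hypercontractivity and $(u_j-1/\gamma)_+\le\gamma u_j^2$. The Cauchy–Schwarz inequality gives $\overline{\mathcal E(\xi^\mu)}\le C\sqrt\gamma$.

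*Step 3: smoothing.* Esseen's inequality [23] states that if $Y_2$ has density at most $b$, then for every $\Omega>0$

$$
\operatorname{dist}(Y_1,Y_2)\le\frac1\pi\int_{-\Omega}^\Omega\frac{|\mathrm Ee^{\mathrm i\omega Y_1}-\mathrm Ee^{\mathrm i\omega Y_2}|}{|\omega|}\,d\omega+\frac{24b}{\pi\Omega}.
$$

Here $b\le C/\|h\|$. By Eq. (5), the average distance is at most $C\Omega^3\sqrt\gamma+C/(\Omega\|h\|)$ for $\Omega\ge1$. Take $\Omega=\gamma^{-1/8}$.

For the last assertion, repeat the argument with $\rho=0$ and $g=0$. The pair $(x,x^t)$ is then already as in Lemma 2, and Lemma 3 is not needed. ∎

### A.3 Small values of the field

Without synaptic noise, a very small field determines the update just as a large one does. The next lemma controls such values. It is a variant of the regularity lemma of Ref. [24], whose argument we follow. For a set $H$ of variables, let $f|_{x_H}$ be the polynomial obtained by fixing them to the values $x_H$.

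**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are $L$ and $\eta>0$, depending only on $d$ and $\varepsilon$, with the following property. Every polynomial $f$ has a set $H$ of at most $L$ variables such that, for uniform $x$,*

$$
\mathrm P\big(|f(x)|<\eta\,\|f|_{x_H}\|\big)\le\varepsilon .
$$

*Proof.* Call $f$ *good* if $\mathrm P(|f|<\eta\|f\|)\le\varepsilon$. Constants, including zero, are good. For small enough $\eta$ and $\theta$, each of the following conditions implies that $f$ is good.

(a) $\operatorname{Var}f\le\theta(\mathrm Ef)^2$. This follows from Chebyshev's inequality.

(b) $\max_j\|\partial_jf\|^2\le\theta\operatorname{Var}f$. By the invariance principle [25], replacing the signs by independent standard Gaussians changes the distribution function by $O(d\theta^{1/(8d)})$. For Gaussian inputs, $\mathrm P(|f|\le\eta\|f\|)=O(d\eta^{1/d})$ [26].

We claim that for any $f$, fixing a bounded number of variables gives a good polynomial with probability at least $9^{-d}/8$. Let $\|f\|=1$, and order the variables so that $I_j=\|\partial_jf\|^2$ is nonincreasing. Put $t_k=\sum_{j>k}I_j\le d$. Let $V_k$ be the variance of $f$ after the first $k$ variables are fixed. It is a sum of squares of polynomials, and $t_k/d\le\mathrm EV_k\le t_k$. Take a small $\zeta$, and take $k_0$ with $d(1-\zeta)^{k_0}\le\zeta$.

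Suppose first that $t_k\le\zeta$ for some $k\le k_0$. The conditional mean of $f$ given the first $k$ variables has second moment at least $1/2$. Its square is therefore at least $1/4$ with probability at least $9^{-d}/4$. Also $\mathrm P(V_k>\theta/4)\le4\zeta/\theta$. For small $\zeta$, condition (a) gives the claim.

Otherwise $I_{k+1}\le\zeta t_k$ for some $k<k_0$. Then $V_k\ge t_k/(2d)$ with probability at least $9^{-d}/4$. The values $I_j'$ of $\|\partial_jf\|^2$ after the restriction satisfy

$$
\mathrm E\sum_{j>k}(I_j')^2\le9^d\sum_{j>k}I_j^2\le9^d\zeta t_k^2 .
$$

Hence $\max_jI_j'>\theta t_k/(2d)$ has probability at most $4d^29^d\zeta/\theta^2$. For small $\zeta$, condition (b) gives the claim.

Apply the claim repeatedly to the restrictions that are not yet good. This produces a decision tree of bounded size whose leaf is good with probability at least $1-\varepsilon$. Let $H$ be the set of all variables in the tree. By Markov's inequality, $\|f|_{x_H}\|$ exceeds $\varepsilon^{-1/2}$ times the norm at the leaf with probability at most $\varepsilon$. Thus $\mathrm P(|f|<\eta\sqrt\varepsilon\,\|f|_{x_H}\|)\le3\varepsilon$, and renaming the constants finishes the proof. ∎

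## Appendix B: Details of the upper bound

Put $v=1+\tau^2-r^2$ and $\psi(t)=\operatorname{erf}(t/\sqrt{2v})=\mathrm E\operatorname{sgn}(t+\sqrt v\,G)$. A *response function* is a function $\Psi(t)=\mathrm E\,\psi(t+Z)$, where $Z$ has any law on $[-\infty,\infty]$. Constants in $[-1,1]$ are response functions, and so are mixtures of response functions.

**Lemma 6.** *For fixed response functions $\Psi_\mu$ and a fixed nonempty bounded set $\mathcal T\subset\mathbb R^K$,*

$$
\mathrm E_y\sup_{t\in\mathcal T}\overline{y_\mu\Psi_\mu(t_\mu)}\le\psi(t_*),\qquad\text{where }t_*=\mathrm E_y\sup_{t\in\mathcal T}\overline{y_\mu t_\mu}\ge0 .
$$

*Proof.* Let $\psi_1$ be the odd function with $\psi_1'=\min(\psi',\psi'(t_*))$. It is $\psi'(t_*)$-Lipschitz, and $|\psi-\psi_1|\le\psi(t_*)-t_*\psi'(t_*)$ everywhere. Replacing $\psi$ by $\psi_1$ in every $\Psi_\mu$ changes the left side by at most this amount. By contraction, what remains is at most $t_*\psi'(t_*)$. ∎

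**Lemma 7.** *Fix the $\xi^\mu$, and fix a set $S_T\subset\mathbb R$ for each $T$ with $|T|=d$. Suppose that $D_1$ of these sets have at most $q$ elements, with no restriction if $q=\infty$, and that the rest are singletons. Let $\mathcal H$ be the set of homogeneous $h$ with $h_T\in S_T$ and $\|h\|\le R$. If $\mathcal H$ is nonempty, then uniformly in these choices*

$$
\mathrm E_y\sup_{h\in\mathcal H}\overline{y_\mu h(\xi^\mu)}\le R\sqrt{(\kappa_q+o(1))D_1/K}.
$$

*Proof.* Put $Y_T=K^{-1/2}\sum_\mu y_\mu\xi_T^\mu$, so that $\overline{y_\mu h(\xi^\mu)}=K^{-1/2}\sum_Th_TY_T$. For $\lambda>0$ and $h\in\mathcal H$,

$$
\sum_Th_TY_T\le\frac{\lambda R^2}2+\frac1{2\lambda}\sum_T\Big[Y_T^2-\inf_{a\in S_T}(Y_T-\lambda a)^2\Big].
$$

For a singleton, the bracket has nonpositive mean. Each $Y_T$ is a normalized sum of $K$ fair signs, so it converges to $G$ in the quadratic Wasserstein distance. Since the distance to a set is 1-Lipschitz, every other bracket has mean at most $\kappa_q+o(1)$, uniformly in $\lambda$ and $S_T$. Optimize over $\lambda$. ∎

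**Proof of Theorem 1.** Write $R_f(\xi)=\mathrm E_{s,G}\operatorname{sgn}(f(\xi s)+\tau\|f\|G)$. We must bound $\mathrm E\sup_f\overline{y_\mu R_f(\xi^\mu)}$ over admissible $f$. Condition on the retained sets. We may assume that the spin has $(p+o(1))D$ retained leading couplings.

Fix $\varepsilon\in(0,1)$. By Lemma 3(i), there is a constant $\Lambda\ge1$ such that, with probability at least $1-\varepsilon$,

$$
\overline{\mathrm E_s|u(\xi^\mu s)|}\le\Lambda\|u\|\quad\text{for all polynomials }u.\tag{6}
$$

Here we used that $\xi\mapsto u(\xi s)$ has the same norm as $u$. We will choose small constants $a_0$, $\gamma$ and $\zeta\le a_0$, in this order, independently of $f$ and $N$.

*Step 1: normalization.* If $\tau=0$, take $H$, $L$ and $\eta$ from Lemma 5. If $\tau>0$, take $H=\emptyset$, $L=0$ and $\eta=\varepsilon\tau$.

Call $b\in\{\pm1\}^H$ *null* if $f|_b=0$, and otherwise put $f_b=f|_b/\|f|_b\|$. At a state with $x_H=b$, the output is zero if $b$ is null and is $\operatorname{sgn}(f_b(x)+\tau G)$ otherwise. For uniform $x$, and for either value of $\tau$,

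$$
\mathrm P\big(x_H\text{ is not null},\ |f_{x_H}(x)+\tau G|<\eta\big)\le\varepsilon .\tag{7}
$$

The leading part of every $f_b$ is a positive multiple of one polynomial $F$, namely the sum of the leading terms of $f$ that avoid $H$. Lemma 1 therefore gives orthogonal decompositions

$$
f_b=a_b\hat h+g_b,\qquad0\le a_b\le1,\qquad g_b\in\mathcal G,
$$

in which $a_b\hat h$ is $\gamma$-regular and the unit vector $\hat h$ does not depend on $b$. Call a non-null $b$ *active* if $a_b\ge a_0$, and *passive* otherwise.

*Step 2: a short description of $f$.* Record the following data.

- The set $H$ and the type of each $b$.
- For each non-null $b$, a point $\tilde g_b$ of the net of Lemma 1 with $\|g_b-\tilde g_b\|\le\zeta$.
- For each active $b$, a point $\tilde a_b$ of a fixed finite grid in $[a_0,1]$ with $|a_b-\tilde a_b|\le\zeta$.
- One active assignment $b_*$, if there is any.
- If $q<\infty$, the at most $q$ values of the retained leading coefficients of $f_{b_*}$ on sets avoiding $H$, rounded to multiples of $1/D$.

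These descriptions range over a deterministic set of size $e^{o(K)}$.

Let $f_{b_*}^\circ$ be $f_{b_*}$ after this rounding, with no rounding if $q=\infty$. Let $\tilde h$ be the leading part of $(f_{b_*}^\circ-\tilde g_{b_*})/\tilde a_{b_*}$. For large $N$ we have $\|\tilde h-\hat h\|\le3\zeta/a_0$, which we require to be at most $\varepsilon$.

The description confines $\tilde h_T$ to at most $q$ values if the coupling is retained, and to one value if it is not. It thus determines a set $\mathcal H\ni\tilde h$ as in Lemma 7, with $R=1+\varepsilon$ and $D_1=(p+o(1))D$. If no $b$ is active, take $\mathcal H=\{0\}$ and $\tilde h=0$.

For each description, define $\Psi_\mu(t)$ as the mean, over $G$ and over a probe $x$ of $\xi^\mu$, of

$$
\begin{cases}
0,&b=x_H\text{ null},\\
\operatorname{sgn}\big(\tilde g_b(x)+\tau G\big),&b=x_H\text{ passive},\\
\operatorname{sgn}\Big(\tilde a_bt+\tilde g_b(x)+\sqrt{(1-r^2)\tilde a_b^2+\tau^2}\;G\Big),&b=x_H\text{ active}.
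\end{cases}
$$

In the last case, dividing by $\tilde a_b\le1$ leaves a Gaussian term of variance at least $v$. Hence $\Psi_\mu$ is a response function.

*Step 3: approximation.* We claim that for large $N$, on an event of probability at least $1-2\varepsilon$, every admissible $f$ satisfies

$$
\overline{\big|R_f(\xi^\mu)-\Psi_\mu(r\tilde h(\xi^\mu))\big|}\le10\varepsilon .\tag{8}
$$

By the *probe law* we mean the law of a probe of a uniformly chosen stored pattern.

For passive $b$ we have $\|f_b-\tilde g_b\|\le2a_0$. Consider the event that $b=x_H$ is passive and $|f_b(x)-\tilde g_b(x)|\ge\eta/2$. By Markov's inequality and Eq. (6), its probability is at most $2^{L+2}\Lambda a_0/\eta$ under both the uniform law and the probe law. Choose $a_0$ to make this at most $\varepsilon$.

By Eq. (7), the event

$$
b=x_H\text{ is passive and }|\tilde g_b(x)+\tau G|\le\eta/2
$$

then has uniform probability at most $2\varepsilon$. This event depends only on the description. For a fixed description, its probability under the probe law is an average of $K$ independent variables in $[0,1]$, whose mean is the uniform probability. By Hoeffding's inequality and a union bound, with probability tending to one the two probabilities differ by at most $\varepsilon$ for all descriptions.

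Outside these two events, the true and approximate signs agree. Passive assignments therefore contribute at most $2(\varepsilon+3\varepsilon)=8\varepsilon$ to Eq. (8).

For active $b$, apply Lemma 4 to $a_b\hat h$ and $g_b$. These polynomials do not involve $x_H$, which is independent of the other coordinates of the probe. Adding $\tau G$ to both variables does not increase their distance. We may therefore replace the mean output by the mean of

$$
\operatorname{erf}\left(\frac{a_b\,r\hat h(\xi^\mu)+g_b(x)}{\sqrt{2[(1-r^2)a_b^2+\tau^2]}}\right),
$$

with a total average error of at most $C2^L\gamma^{1/8}/a_0$. Choose $\gamma$ to make this at most $\varepsilon$.

The last expression is $C/a_0$-Lipschitz in its numerator and in the $a_b$ of its denominator. By Eq. (6), replacing $(a_b,g_b,\hat h)$ by $(\tilde a_b,\tilde g_b,\tilde h)$ costs at most $C2^L\Lambda\zeta/a_0^2$. Choose $\zeta$ to make this at most $\varepsilon$. This proves Eq. (8).

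*Step 4: the supremum.* Fix the $\xi^\mu$ and a description with $\mathcal H$ nonempty. The functions $\Psi_\mu$ and the set $\mathcal H$ then do not depend on $y$. Lemmas 6 and 7 give

$$
\mathrm E_y\sup_{h\in\mathcal H}\overline{y_\mu\Psi_\mu(rh(\xi^\mu))}\le\psi\Big((1+\varepsilon)\,r\sqrt{p\kappa_q/\alpha}\Big)+o(1).
$$

Changing one $y_\mu$ changes this supremum by at most $2/K$. By the bounded differences inequality, taking the maximum over $e^{o(K)}$ descriptions adds only $o(1)$ to the bound. Together with Eq. (8), this gives

$$
\limsup\mathrm E(m_{\rm opt})\le\psi\Big((1+\varepsilon)\,r\sqrt{p\kappa_q/\alpha}\Big)+14\varepsilon .
$$

Let $\varepsilon\to0$. ∎

## Appendix C: The Hebb and projection rules

**Proof of Theorem 2(a).** By symmetry it suffices to consider a probe $x=\xi^1s$. Put $W_T=\sum_{\mu\ge2}y_\mu\xi_T^\mu$. For retained $T$, define

$$
J_T^\pm=\frac12\left[Q\Big(\frac{W_T+1}{\sqrt K}\Big)\pm Q\Big(\frac{W_T-1}{\sqrt K}\Big)\right],
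$$

and put $J_T^\pm=0$ otherwise. Then $J_T=J_T^++y_1\xi_T^1J_T^-$, so

$$
y_1f(x)=y_1\sum_TJ_T^+x_T+\sum_TJ_T^-s_T .\tag{9}
$$

The $W_T$ are pairwise independent, and the family is independent of $(y_1,\xi^1,s)$. In particular, $\|J^+\|^2/D$ and $\|J\|^2/D$ tend in probability to $p\kappa_q$.

Consider first the second sum in Eq. (9). Let $Y$ be a normalized sum of $K$ fair signs. For retained $T$, exchangeability gives $\sqrt K\,\mathrm EJ_T^-=\mathrm E\,YQ(Y)\to\kappa_q$. Also $\mathrm E(J_T^-)^2\to0$. The sum of $s_T$ over retained $T$, divided by $D$, tends in probability to $pr$. By Chebyshev's inequality conditional on $s$, the second sum divided by $\sqrt D$ tends in probability to $pr\kappa_q/\sqrt\alpha$.

For the first sum, we check regularity. Let $\mathsf F$ be a flattening of $J^+$. Then $\mathrm E\operatorname{tr}(\mathsf F\mathsf F^{\mathsf T})^2$ is a sum of $O(M^{2d})$ bounded terms

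$$
\mathrm E\,J^+_{A\sqcup B}J^+_{A'\sqcup B}J^+_{A'\sqcup B'}J^+_{A\sqcup B'} .
$$

In all but $O(M^{2d-1})$ of them, the sets $A,A',B,B'$ are disjoint. These terms are all equal. In each, the four variables $W_T/\sqrt K$ are uncorrelated and converge jointly to independent Gaussians. The term therefore tends to $p^4(\mathrm E\,Q(G))^4=0$.

It follows that $\|\mathsf F\|_{\rm op}/\sqrt D\to0$ in probability. Bounded fourth moments also give $\max_T|J_T^+|/\sqrt D\to0$. Hence, for every $\gamma$, the polynomial with coefficients $J^+/\|J^+\|$ is $\gamma$-regular with probability tending to one.

Since $x$ is uniform and independent of $(J^+,y_1)$, the last assertion of Lemma 4 applies. Including the synaptic noise, $y_1/\sqrt D$ times the field converges in law to a Gaussian with mean $pr\kappa_q/\sqrt\alpha$ and variance $p\kappa_q(1+\tau^2)$. Its expected sign is the stated limit. ∎

**Proof of Theorem 2(b).** Let $\Phi=(\xi_T^\mu)$ be the $K\times D$ matrix with columns indexed by $|T|=d$, and let $\Sigma=\Phi\Phi^{\mathsf T}/D$. By Ref. [27], the eigenvalue distribution of $\Sigma$ converges to the Marchenko–Pastur law with ratio $\alpha$. This law is supported on $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$, and $1/\lambda$ has mean $1/(1-\alpha)$ under it.

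Put $\lambda_0=(1-\sqrt\alpha)^2/2$, and let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda_0$. Let $\Sigma^+$ invert $\Sigma$ on this subspace and vanish on its complement. Take the leading couplings

$$
J=\Phi^{\mathsf T}\Sigma^+y/\sqrt{DK},
$$

and set the others to zero.

The quantity $\|J\|^2=y^{\mathsf T}\Sigma^+y/K$ has variance $O(1/K)$ given $\Phi$, so it tends in probability to $1/(1-\alpha)$. Moreover $\Phi J=\sqrt{D/K}\,\Pi y$ and $\mathrm E|y-\Pi y|^2=o(K)$. Hence $h=f/\|f\|$ satisfies

$$
\overline{\Big|y_\mu h(\xi^\mu)-\sqrt{(1-\alpha)/\alpha}\Big|}\to0\quad\text{in probability}.
$$

The linear map $y\mapsto J$ has norm at most $(\lambda_0K)^{-1/2}$. For each atom $w$, Hoeffding's inequality gives $\mathrm P(|\langle J,w\rangle|>\gamma)\le2e^{-\gamma^2K/C}$. Take a union bound over the monomials and over $1/4$-nets for the vectors $a,b$ that define the other atoms. There are $e^{o(K)}$ terms, so for every $\gamma$ the polynomial $h$ is $\gamma$-regular with probability tending to one.

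Lemma 4 with $g=0$ now gives

$$
\overline{y_\mu R_f(\xi^\mu)}-\overline{\psi\big(r\,y_\mu h(\xi^\mu)\big)}\to0\quad\text{in probability}.
$$

The mean overlap therefore tends to $\psi\big(r\sqrt{(1-\alpha)/\alpha}\big)$, as claimed. ∎
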